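# Conditionalisation, Local Loss and the Maximum Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landes and Williamson justify the norms of objective Bayesianism by minimising worst-case expected logarithmic loss, summed over weighted partitions. We keep their framework but assume neither logarithmic loss nor any symmetry of the weights. The loss may be any continuous, strictly decreasing function of the degree of belief in a true proposition that vanishes at full belief and is the same in every finite language. We require the minimax probability function to match known chances. On linear evidence, we also require it to update by conditionalisation whenever the conditional function satisfies the old evidence.

We show that exactly two rules survive. One is standard entropy maximisation, which arises from logarithmic loss on the states alone. The other is least squares, which arises from quadratic loss on two-cell partitions. Only the second can also justify the Probability norm. We answer, for continuous losses, Landes and Williamson's question about local strictly proper scores, and we refute their updating theorem. The main step is a more general result: among regular, symmetric, expansible entropies that are sums over propositions, conditionalisation leaves only the Shannon and Rényi maximisers.

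**Contents.** §1 Introduction. §2 Local loss. §3 Conditionalisation. §4 Additive entropies. §5 The two losses. §6 Discussion.

## §1 Introduction

An objective Bayesian makes three demands of degrees of belief (Williamson, 2010):

**Probability.** They should form a probability function.

**Calibration.** That function should belong to $\mathbb E$, the convex hull of the chance functions that the evidence leaves open.

**Equivocation.** Within $\mathbb E$, it should be suitably close to the uniform distribution.

Landes and Williamson (2013), henceforth LW, derive all three from the aim of minimising worst-case expected loss. Their argument has two parameters: a loss function and a weighting $g$ of partitions. They fix the loss as logarithmic by postulating that it is additive over independent sublanguages. The weighting remains largely free, and different weightings recommend different beliefs. So the argument does not determine which entropy an agent should maximise.

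LW also claim that their minimax beliefs respect a qualified form of a fourth norm:

**Conditionalisation.** On learning just the proposition $G$, an agent should move from $P$ to $P(\cdot|G)$, provided that $P(\cdot|G)$ satisfies her earlier evidence.

Seidenfeld (1986) proved that standard entropy maximisation respects this norm on linear evidence. Theorem 49 of LW asserts that all their inclusive weightings do so too. (We use the numbering of their draft of 3 September 2013.) We shall see that none of them does. Conditionalisation is in fact strong enough, together with Calibration, to replace the additivity postulate and to remove the freedom in the choice of entropy, up to a single choice between two rules.

Several earlier results bear on this. When only states are scored, logarithmic loss is known to be the only local proper loss on three or more states (McCarthy, 1956; Savage, 1971). LW (§5.5) ask whether the same holds for their scores, and Landes (2015) pursues their programme with other strictly proper scoring rules.

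Shannon entropy and the Rényi family have been derived from axioms on inference by Shore and Johnson (1980), Paris and Vencovská (1990), Csiszár (1991), Uffink (1995), Jizba and Korbel (2019) and Trésor et al. (2026). These derivations use an axiom of subset independence, relativisation or locality, which constrains inference inside $G$ at every value of $P(G)$. Conditionalisation applies only where $P(G)$ takes its optimal value. It therefore does not directly make the entropy a sum over states, and a different argument is needed.

Quadratic loss has been characterised by other means, for example by Selten (1998). Leitgeb and Pettigrew (2010) found it to conflict with Jeffrey's updating rule, and Levinstein (2012) argued on such grounds for logarithmic loss. In the minimax setting, with every proposition scored, updating turns out to favour quadratic loss.

In §2 we determine what Calibration requires of a local loss. In §3 we add Conditionalisation and treat logarithmic loss. In §4 we study general entropies that are sums over propositions, and in §5 we complete the classification. §6 discusses the consequences.

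The key results are as follows. Theorem 5 answers LW's question about locality for continuous losses. Theorem 11 shows, in any one language with at least two variables, that Calibration and Conditionalisation force standard entropy maximisation as soon as some partition with three or more cells has weight. Theorem 14 is the characterisation of the Shannon and Rényi maximisers. Theorem 20, the main result, shows that if one continuous local loss is to serve in all languages, it is logarithmic or quadratic, and it identifies the possible weightings.

## §2 Local loss

### §2.1. Scores

All languages are finite propositional languages with at least two variables, so the set $\Omega$ of states has at least four members. We label states by integers and write $p_i=P(\{i\})$. The set of probability functions is $\mathbb P$. The *face* on $G\subseteq\Omega$ is $\mathbb P_G=\{P\in\mathbb P:P(G)=1\}$, and the *open face* consists of the functions with support exactly $G$. We write $\partial_v$ for the derivative in direction $v$, and $\partial_{ij}=\partial_i-\partial_j$.

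As in LW, $\Pi$ is the set of partitions of $\Omega$, including the *trivial* partitions $\{\Omega\}$ and $\{\Omega,\emptyset\}$, and $\langle\mathbb B\rangle$ is the convex hull of the normalised belief functions. We need only the following facts about it. Its members $B:\mathscr P\Omega\to[0,1]$ satisfy $\sum_{F\in\pi}B(F)\le1$ for all $\pi\in\Pi$. It contains every function that satisfies these inequalities with equality for some $\pi$.

**Definition 1** (*Local loss*). A *local loss* is a continuous, strictly decreasing function $\ell:[0,1]\to[0,\infty]$ with $\ell(1)=0$. It is *logarithmic* if $\ell(x)=-k\log x$, and *quadratic* if $\ell(x)=k(1-x)^2$, for some $k>0$.

This is LW's list L1–L3 with continuity added. Their additivity postulate L4 is dropped.

**Definition 2** (*Score*). A local loss and a weighting $g:\Pi\to\mathbb R_{\ge0}$ determine a *score* and its *entropy*,
$$S(P,B)=\sum_{\pi\in\Pi}g(\pi)\sum_{F\in\pi}P(F)\,\ell(B(F)),\qquad H(P)=S(P,P),$$
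where $0\cdot\infty=0$. The score is *calibrating* if $S(P,Q)>S(P,P)$ for all distinct $P,Q\in\mathbb P$. It is *strictly proper* if $S(P,B)>S(P,P)$ for all $P\in\mathbb P$ and all $B\ne P$ in $\langle\mathbb B\rangle$.

A calibrating score tells an agent who already satisfies Probability, and who knows the chances, to adopt them. A strictly proper score enforces Probability as well.

**Definition 3** (*Kinds of weighting*). Let $d_{ij}$ be the total weight of the partitions that separate states $i$ and $j$. A weighting is

- *inclusive* if every proposition belongs to a partition of positive weight;
- *binary* if every partition with three or more cells has weight zero;
- *standard* if the partition into states has positive weight and no other non-trivial partition does;
- *even* if the $d_{ij}$, $i\ne j$, all have the same positive value.

We shall often restrict a score to a small face. On the face on $\{1,2\}$,
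$$S(P,Q)=d_{12}\big[p_1\ell(q_1)+(1-p_1)\ell(1-q_1)\big].\tag{1}$$
Given three states $1,2,3$, let $w_0$ be the weight of the partitions that separate all three. Let $w_i$ be the weight of those that separate $i$ from the other two and leave those two together. On the corresponding face,
$$S(P,Q)=\sum_{i=1}^3\big[(w_0+w_i)\,p_i\ell(q_i)+w_i(1-p_i)\ell(1-q_i)\big].\tag{2}$$

### §2.2. Calibration

We begin with a form of Pexider's equation.

**Lemma 4.** *Suppose $f_1,f_2,f_3$ are continuous on $(0,1)$ and $\sum_i f_i(p_i)$ is constant over positive triples with sum $1$. Then each $f_i$ is affine.*

*Proof:* Applying $\partial_{12}\partial_{13}$ in the sense of distributions gives $f_1''=0$. The other cases are alike. □

Call $\ell$ *binary proper* if, for each $p\in[0,1]$, the function $q\mapsto p\ell(q)+(1-p)\ell(1-q)$ is uniquely minimised at $q=p$. Logarithmic and quadratic losses are binary proper. By (1), the loss of any calibrating score is binary proper, and all its $d_{ij}$ are positive.

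**Theorem 5** (*Locality*).

*(a) If $g$ is not binary and the score is calibrating, then $\ell$ is logarithmic.*

*(b) If $g$ is binary and inclusive, then the score is strictly proper if and only if $\ell$ is binary proper.*

*Proof:* (a) Choose three states with $w_0>0$, and put
$$U(x)=\int_{1/2}^x t\,d\ell(t),\qquad f_i(x)=(w_0+w_i)U(x)+w_iU(1-x).$$
Subdivide a segment in the open face at points $P_0,\dots,P_n$. Since the score is calibrating,
$$\sum_j\big[S(P_{j-1},P_j)-S(P_{j-1},P_{j-1})\big]\ \ge\ 0\ \ge\ \sum_j\big[S(P_j,P_j)-S(P_j,P_{j-1})\big].$$
By (2), both sums are Riemann–Stieltjes sums for the increment of $\sum_if_i(p_i)$ along the segment. That increment is therefore zero, and $f_1$ is affine by Lemma 4. Now
$$(w_0+w_1)f_1(x)-w_1f_1(1-x)=w_0(w_0+2w_1)\,U(x),$$
so $U$ is affine. Hence $x\,d\ell(x)=-k\,dx$ for a constant $k$. Definition 1 gives $k>0$ and $\ell(x)=-k\log x$.

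(b) Necessity follows from (1). For sufficiency, write $p=P(F)$, $x=B(F)$ and $y=B(\bar F)\le1-x$. Then
$$p\ell(x)+(1-p)\ell(y)\ \ge\ p\ell(x)+(1-p)\ell(1-x)\ \ge\ p\ell(p)+(1-p)\ell(1-p),$$
and the last inequality is strict unless $B(F)=P(F)$. Every partition $\{F,\bar F\}$ has positive weight, and the term for $\{\Omega\}$ is also minimised at $B=P$. Summing gives the result. □

Inclusive logarithmic scores are strictly proper (LW, Corollary 18). So for inclusive $g$, logarithmic loss is the only local loss with a strictly proper score exactly when $g$ is not binary.

### §2.3. Minimising worst-case score

Call a real function on $\mathbb P$ *regular* if it is continuous, strictly concave, and continuously differentiable on each open face. A regular function has a unique maximiser $P^\dagger_{\mathbb E}$ on each non-empty closed convex $\mathbb E\subseteq\mathbb P$.

For binary proper $\ell$, put
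$$\phi(x)=x\ell(x)+(1-x)\ell(1-x).$$
This function is strictly concave and symmetric about $1/2$, and it vanishes at $0$ and $1$. It is continuous at the end points, because $0\le\phi(x)\le x\ell(y)+(1-x)\ell(1-y)$ for every $y$ and $\ell(1-y)\to0$ as $y\to0$. On $(0,1)$ it has the continuous supergradient $\ell(x)-\ell(1-x)$. Thus it is continuously differentiable there, with
$$\phi'(x)=\ell(x)-\ell(1-x),\qquad \ell(x)=\phi(x)+(1-x)\phi'(x).\tag{3}$$

The next proposition is a version of a familiar duality (Topsøe, 1979; Grünwald and Dawid, 2004; LW, Theorem 24).

**Proposition 6.** *The entropy of a calibrating score is regular. For non-empty closed convex $\mathbb E$, its maximiser $P^\dagger_{\mathbb E}$ is the unique minimiser of $\sup_{P\in\mathbb E}S(P,\cdot)$ over $\mathbb P$. If the score is strictly proper, it is the unique minimiser over $\langle\mathbb B\rangle$.*

*Proof:* Strict concavity follows from the calibrating inequality, since $S$ is affine in its first argument. By Theorem 5, $H$ is a weighted sum either of terms $-P(F)\log P(F)$ or of terms $\phi(P(F))$. So $H$ is regular.

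Write $P^\dagger=P^\dagger_{\mathbb E}$, take $P\in\mathbb E$, and let $P_t=(1-t)P^\dagger+tP$ for $0<t<1$. Then
$$H(P^\dagger)\ge H(P_t)\ge(1-t)H(P^\dagger)+tS(P,P_t).$$
Hence $S(P,P_t)\le H(P^\dagger)$, and letting $t\to0$ gives $S(P,P^\dagger)\le H(P^\dagger)$. Every competitor $B\ne P^\dagger$ has $S(P^\dagger,B)>H(P^\dagger)$. □

## §3 Conditionalisation

### §3.1. The condition

A set $\mathbb E$ is *linear* if it is a non-empty intersection of $\mathbb P$ with an affine subspace.

**Definition 7** (*Conditionalising*). A regular function $H$ is *conditionalising* if
$$P^\dagger_{\mathbb E\cap\mathbb P_G}=P^\dagger_{\mathbb E}(\cdot|G)$$
whenever $\mathbb E$ is linear, $P^\dagger_{\mathbb E}(G)>0$ and $P^\dagger_{\mathbb E}(\cdot|G)\in\mathbb E$. A calibrating score is conditionalising if its entropy is.

The property passes to faces. To describe some functions that have it, put
$$T_\alpha(P)=\sum_i\chi_\alpha(p_i),\qquad \chi_\alpha(x)=\frac{x-x^\alpha}{\alpha-1}\quad(\alpha>0,\ \alpha\ne1),\qquad\chi_1(x)=-x\log x.$$
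These are the entropies of Havrda and Charvát (1967). $T_1$ is standard entropy, and $T_\alpha$ has the same maximisers as Rényi entropy of order $\alpha$. Maximising $T_2$ amounts to minimising Euclidean distance from the uniform distribution.

**Lemma 8.** *A regular $H$ is conditionalising if and only if the following holds.*

*(∗) If $\mathbb F\subseteq\mathbb P_G$ is linear, $R\in\mathbb P_{\bar G}$, and the maximiser $P$ of $H$ on the convex hull of $\mathbb F\cup\{R\}$ has $P(G)>0$, then $P(\cdot|G)=P^\dagger_{\mathbb F}$.*

*Consequently every $T_\alpha$ is conditionalising, and so is any regular uniform limit of conditionalising functions.*

*Proof:* The hull in (∗) is linear, contains $P(\cdot|G)$, and meets $\mathbb P_G$ in $\mathbb F$. So (∗) is a special case of Definition 7.

Conversely, assume (∗) and let $P=P^\dagger_{\mathbb E}$ and $G$ be as in Definition 7. The case $P(G)=1$ is trivial. Otherwise $R=P(\cdot|\bar G)$ lies on the line through $P$ and $P(\cdot|G)$, so $R\in\mathbb E$. With $\mathbb F=\mathbb E\cap\mathbb P_G$, the hull lies inside $\mathbb E$ and contains $P$. Thus $P$ is its maximiser, and (∗) gives the conclusion.

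For $Q\in\mathbb F$, the value $T_\alpha(tQ+(1-t)R)$ is $t^\alpha T_\alpha(Q)$ plus terms independent of $Q$, so $T_\alpha$ satisfies (∗). Under uniform convergence to a regular function, the maximisers on any fixed closed convex set converge, so (∗) passes to the limit. □

**Lemma 9.** *Let $H$ be conditionalising. Suppose that $Q$ and $R$ have disjoint supports, and that the maximiser $P$ on the segment between them is not an end point. Let $v$ have sum zero and vanish outside the support of $Q$. Then $\partial_vH(P)=0$ implies $\partial_vH(Q)=0$.*

*Proof:* Let $\mathbb E$ consist of the $P'$ supported within the support of $P$ for which $\partial_{P'-P}H(P)=0$. This set is linear and contains $Q$, and $P$ is its maximiser by concavity. Let $G$ be the support of $Q$. Then $Q=P(\cdot|G)$ maximises $H$ on $\mathbb E\cap\mathbb P_G$, which contains $Q\pm\epsilon v$ for small $\epsilon$. □

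We have assumed no symmetry of $g$. The next lemma derives the principle of indifference.

**Lemma 10.** *If a score is calibrating and conditionalising, then its entropy is maximised on each face by the uniform distribution on that face. Moreover $w_1=w_2=w_3$ for every triple of states, and $g$ is even.*

*Proof:* By (1), the maximiser on a two-state face is its midpoint. Let $P$ be the maximiser on any face, and let $i,j$ be states of that face. Either $p_i=p_j=0$, or conditionalising on $\{i,j\}$ shows that $p_i=p_j$. So $P$ is uniform.

On a three-state face, $H=w_0\sum_ip_i\ell(p_i)+\sum_iw_i\phi(p_i)$. By Theorem 5 the first term is a multiple of $T_1$, possibly zero, so it is stationary at the uniform distribution. Hence the three numbers $w_i\phi'(1/3)$ are equal, and $\phi'(1/3)>0$. It follows that $d_{ij}=w_0+w_i+w_j$ is the same for any two pairs that share a state, and so for all pairs. □

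### §3.2. Relationship to standard entropy maximisation

**Theorem 11** (*Justification of standard entropy*). *Fix one language. Suppose that $g$ is not binary, or that $\ell$ is logarithmic. Then the score is calibrating and conditionalising if and only if $\ell$ is logarithmic and $g$ is standard.*

*Proof:* A standard logarithmic score is calibrating, and its entropy is a positive multiple of $T_1$. So it is conditionalising by Lemma 8.

For the converse, Theorem 5 allows us to take $\ell=-\log$. Let $d>0$ be the common value of the $d_{ij}$. Take any three states and label them $1,2,4$. By Lemma 10 their weights in (2) are $w_0,w,w,w$ for some $w$. We shall show that $w=0$.

Let $3$ be a further state. For small $x>0$ and $\epsilon\ge0$, let
$$Q_\epsilon=\big((1-\epsilon)x,\ (1-\epsilon)(1-x),\ \epsilon,\ 0\big)$$
on the states $1,2,3,4$. Let $P_\epsilon$ maximise $H$ on the segment from $Q_\epsilon$ to the point mass at $4$. This maximiser depends continuously on $(x,\epsilon)$, up to and including $(0,0)$. Thus
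$$P_0=\big(tx,\ t(1-x),\ 0,\ 1-t\big),\qquad t=t(x)\to\tfrac12\ \text{ as }x\to0,$$
and $P_\epsilon$ is not an end point when $x$ and $\epsilon$ are small. For $\epsilon>0$, Lemma 9 gives
$$\partial_{12}H(P_\epsilon)\,\partial_{32}H(Q_\epsilon)=\partial_{12}H(Q_\epsilon)\,\partial_{32}H(P_\epsilon).\tag{4}$$

Let $a$ be the weight of the partitions that separate $3$ from both $1$ and $2$. Let $a'$ be the weight of those that separate $3$ from each of $1,2,4$. Lemma 10, applied to the triple $1,2,3$, gives $a\ge d/2>0$. For fixed $x$, as $\epsilon\to0$,
$$\partial_{32}H(Q_\epsilon)=a\log(1/\epsilon)+O(1),\qquad\partial_{32}H(P_\epsilon)=a'\log(1/\epsilon)+O(1).$$
The derivatives $\partial_{12}H$ involve only cells that contain $1$ or $2$, so they are continuous at $\epsilon=0$. Divide (4) by $a\log(1/\epsilon)$ and pass to the limit. By (1) and (2),
$$(w_0+w)\log\frac{1-x}{x}+w\log\frac{1-tx}{1-t(1-x)}=\frac{a'd}{a}\log\frac{1-x}{x}.$$
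As $x\to0$, the middle term tends to $w\log2$, while $\log\frac{1-x}x$ diverges. Hence $w_0+w=a'd/a$, and then $w=0$.

So no partition of positive weight keeps two states together while separating them from a third. The only non-trivial partition of this kind is the partition into states, and it has positive weight because $d>0$. □

No standard weighting is inclusive. Theorem 49 of LW therefore fails for every inclusive weighting, even on linear evidence.

*Example 12.* For a numerical illustration, take four states, logarithmic loss, and LW's proposition weighting, which gives weight $1$ to each two-cell partition. Let $\mathbb E=\{P:p_1=3p_2\}$ and $G=\{1,2,3\}$. Then $P^\dagger_{\mathbb E}\approx(0.3393,\,0.1131,\,0.2738,\,0.2738)$. Its conditional on $G$ lies in $\mathbb E$ and gives state $3$ a probability of about $0.377$. The maximiser on $\mathbb E\cap\mathbb P_G$ gives that state about $0.374$.

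## §4 Additive entropies

Binary weightings remain. They admit infinitely many calibrating losses, and we have no formula to compute with. We shall handle them by means of a theorem about a much wider class of entropies.

**Definition 13** (*Additive entropy*). Let $H$ be a real function on the probability vectors of all finite lengths. It is *symmetric* if permuting the entries leaves it unchanged, and *expansible* if appending a zero leaves it unchanged. It is *additive* if on each simplex it has the form
$$H(P)=\sum_F\phi_F(P(F))$$
for some functions $\phi_F$, which may depend on $F$ and on the simplex. It is regular, or conditionalising, if it is so on each simplex.

Here "additive" refers to summation over propositions, as in the scoring rules of Predd et al. (2009). It has nothing to do with product distributions.

**Theorem 14.** *Let $H$ be regular, symmetric, expansible and additive. Then $H$ is conditionalising if and only if $H=h\circ T_\alpha$ for some $\alpha>0$ and some strictly increasing function $h$ on the range of $T_\alpha$. In that case $h$ is affine if $\alpha\ne2$, and is a polynomial of degree at most two if $\alpha=2$.*

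Sufficiency is given by Lemma 8. For the rest of this section, $H$ satisfies the hypotheses and is conditionalising. We first express the gradient of $H$ through a function $b$ of one variable. We then show that $b$ is analytic, and finally we identify it.

### §4.1. The natural scale

Extend $H$ to non-zero non-negative vectors by $H(x)=H(x/\sum_ix_i)$. For a *positive* vector $x$, meaning one with all entries positive, we then have $x\cdot\nabla H(x)=0$. Symmetry and strict concavity give
$$x_i=x_j\ \Rightarrow\ \partial_iH(x)=\partial_jH(x),\qquad x_i<x_j\ \Rightarrow\ \partial_iH(x)>\partial_jH(x).\tag{5}$$
In particular $\nabla H(x)=0$ just when $x$ is constant. We write $x\oplus y$ for concatenation.

**Lemma 15.** *There are an interval $J=(0,t^*)$, with $1<t^*\le\infty$, and a continuous, strictly decreasing $b:J\to\mathbb R$ with $b(1)=0$, such that the following hold for $c(t):=tb(t)$.*

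*(a) For each positive $x$ there is exactly one $s=s(x)>0$ with all $sx_i\in J$ and $\sum_ic(sx_i)=0$. It depends continuously on $x$.*

*(b) For non-constant positive $x$ we have $\partial_iH(x)=\lambda(x)\,b(s(x)x_i)$, where $\lambda$ is positive and continuous.*

*(c) $c(t)\to0$ as $t\to0$. If $t^*<\infty$, then $b$ is unbounded near $t^*$.*

*Proof:* Call positive vectors $x,y$ *matched* if $x\oplus y$ maximises $H$ among the non-zero vectors $ax\oplus a'y$ with $a,a'\ge0$.

*Step 1: exactly one positive multiple of $x$ is matched with $y$.* By strict concavity it suffices to exclude a maximum at $a=0$ or $a'=0$. Normalise $x$ and $y$ to have sum $1$, and pad both with zeros. Let $x^{ij}$ result from moving all the mass at a state $i$ of $x$ to a state $j$ of $y$. Then $H(x^{ij})=H(x)$, and
$$x+\epsilon(y-x)=x+\epsilon\sum_{i,j}y_j(x^{ij}-x).$$
For small $\epsilon>0$ this is a proper convex combination of distinct vectors of entropy $H(x)$, so it has greater entropy than $x$. The other end point is excluded in the same way.

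*Step 2: if $x,y$ are matched, the $x$-part $\gamma$ of $\nabla H(x\oplus y)$ is a positive multiple of $\nabla H(x)$.* Being matched gives $x\cdot\gamma=0$. Lemma 9 gives $\nabla H(x)=\kappa\gamma+\kappa'(1,\dots,1)$ for some $\kappa,\kappa'$. Taking the inner product with $x$ shows that $\kappa'=0$. If $x$ is non-constant, then $\kappa>0$ by (5). If $x$ is constant, both vectors vanish.

*Step 3: natural vectors.* Call $x$ *natural* if it is matched with the one-entry vector $(1)$. By symmetry $(1)$ is natural. Let $s(x)$ be the scalar for which $s(x)x$ is natural. It is continuous, since the maximiser on a segment depends continuously on the end points.

We claim that if $x$ and $y$ are natural, then they are matched and $x\oplus y$ is natural. The probability vectors $a_1x\oplus a_2y\oplus(a_3)$ form a linear set. At its maximiser, either $a_1=a_3=0$, or conditionalising on the first and third blocks gives $a_1=a_3$. Likewise $a_2=a_3$. So the maximiser is proportional to $x\oplus y\oplus(1)$, and $x\oplus y$ is natural. Conditionalising on the first two blocks shows that $x$ and $y$ are matched.

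*Step 4: the function $b$.* Fix a non-constant natural vector $z$. For natural $x$, rescale $\nabla H(x\oplus z)$ so that its $z$-part is $\nabla H(z)$, and call its $x$-part $f(x)$. By Steps 2 and 3, $f(x)$ is well defined and is a positive multiple of $\nabla H(x)$.

Let $x,y$ be natural, and rescale $\nabla H(x\oplus y\oplus z)$ in the same way. Since $x\oplus z$ is matched with $y$, the $x$-part is $f(x)$. Similarly the $y$-part is $f(y)$. By (5), therefore,
$$f(x)_i=b(x_i)$$
for a single strictly decreasing function $b$, defined on the set $J$ of entries of natural vectors. We have $\sum_ic(x_i)=0$ for natural $x$, and in particular $b(1)=0$.

For vectors of each fixed length, $s(x)x_1$ and $f(s(x)x)_1$ are continuous functions on a connected set. At $x=(1,\dots,1)$ they take the values $1$ and $0$. Hence $J$ and $b(J)$ are intervals, and the monotone function $b$ is continuous. Since $\sum_ic(z_i)=0$, some entry of $z$ exceeds $1$. Uniqueness in (a) holds because $\sum_ix_ib(sx_i)$ strictly decreases in $s$. Part (b) follows from the construction and the homogeneity of $H$.

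*Step 5: the ends of $J$.* As $\epsilon\to0$, continuity of maximisers and expansibility give $s_\epsilon:=s(1,\epsilon)\to1$. The numbers $\epsilon s_\epsilon\in J$ tend continuously to $0$, and $c(\epsilon s_\epsilon)=-c(s_\epsilon)\to0$. So $\inf J=0$ and $c(0+)=0$.

Suppose that $t^*=\sup J$ is finite. Let $s$ be the scale of $(2t^*,1,\dots,1)$, with $n$ ones. Then $s\le1/2$, and
$$2t^*\,b(2t^*s)=-n\,b(s)\le-n\,b(1/2).$$
So $b$ is unbounded below, and $t^*\notin J$. □

### §4.2. From continuity to analyticity

Additivity enters only through the next lemma. Put $V=\partial_{12}\partial_{23}\partial_{31}$.

**Lemma 16.**

*(a) Suppose a positive $3\times3$ matrix has all row and column sums equal. Let $x^1,x^2,x^3$ be its rows and $x^4,x^5,x^6$ its columns. Then for every positive $r$,*
$$\sum_{j=1}^3H(x^j\oplus r)=\sum_{j=4}^6H(x^j\oplus r).$$

*(b) Let $x$ be positive, with $x_1,x_2,x_3$ distinct. Suppose that near $x$ a function $D$ is smooth and $\nabla D$ is a positive multiple of $\nabla H$. Then near $x$ we have $H=h\circ D$ with $h$ smooth and $h'>0$, and $VH=0$.*

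*Proof:* Fix $r$ and the sum $x_1+x_2+x_3$. The probability of any proposition under the normalised vector $(x_1,x_2,x_3)\oplus r$ is then a function of a single $x_i$. So $H=\sum_{i=1}^3K_i(x_i)$ on this set. Averaging over permutations, we may take all the $K_i$ to be one function $K$. Each side of (a) is then the sum of $K$ over the nine entries.

The same representation shows that successive finite differences in the three directions of $V$ annihilate $H$. Thus $VH=0$ in the sense of distributions.

For (b), take $D$ as one of a system of local coordinates. The derivatives of $H$ in the other coordinates vanish, so $H=h\circ D$ with $h$ continuously differentiable and $h'>0$. The equation $VH=0$ becomes
$$h'''(D)\,\partial_{12}D\,\partial_{23}D\,\partial_{31}D+h''(D)A_2+h'(D)A_1=0$$
with $A_1,A_2$ smooth. The leading coefficient is non-zero by (5). Divide by it, and integrate against a test function of integral $1$ in the other coordinates. Then $h$ is a distributional solution of a monic linear ordinary differential equation with smooth coefficients, so $h$ is smooth. □

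Differentiating (a) will give a linear relation between six dilations of $b$, but its coefficients depend on $r$. A topological fact allows us to hold the coefficients fixed while an entry of $r$ crosses a whole interval.

We use Lebesgue's covering theorem (Hurewicz and Wallman, 1941, Chapter IV): if finitely many open sets cover an $M$-dimensional cube, and none meets two opposite faces, then some point lies in at least $M+1$ of them. The following consequence is known, and we include its proof.

**Lemma 17.** *Let $I$ be a compact interval and $\Phi:I^M\to\mathbb R^{M-1}$ continuous. Then on some level set of $\Phi$, some coordinate takes every value in $I$.*

*Proof:* Cover $\mathbb R^{M-1}$ by open sets of diameter less than $\delta$, with no point in more than $M$ of them. The connected components of their preimages form an open cover of the cube with the same bound. Apply Lebesgue's theorem to a finite subcover. Some component meets two opposite faces, so one of its coordinates takes every value in $I$.

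Let $\delta\to0$ along a sequence for which this coordinate is always the same and the images of the components shrink to a point. By compactness, the level set of that point is as required. □

**Lemma 18.** *$t^*=\infty$, and $\beta(u):=b(e^u)$ is an exponential polynomial.*

*Proof:* For small $\delta>0$, consider the matrix
$$\begin{pmatrix}\frac12&\frac12&0\\ \delta&\delta&1-2\delta\\ \frac12-\delta&\frac12-\delta&2\delta\end{pmatrix},$$
whose rows and columns all sum to $1$. Set $c(0)=0$. The sum of $c$ over the first row is $2c(\frac12)>0$. The sum over either of the first two columns is larger, since $b$ is strictly decreasing. The sum over the third column tends to $0$ with $\delta$.

Fix a small $\delta$ and add a sufficiently small positive constant to all entries. We obtain a matrix as in Lemma 16(a), with entries in $(0,1)$, such that for all $s$ near $1$,
$$\sum_ic(sx^1_i)\ne\sum_ic(sx^j_i)\qquad(j=4,5,6).\tag{6}$$

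Fix a compact interval $I\subset J$. For $y\in I^{13}$, let $r=y\oplus(1,\dots,1)$, with $n$ ones. Put $s_j=s(x^j\oplus r)$ and $\lambda_j=\lambda(x^j\oplus r)$.

As $n\to\infty$, each $s_j$ tends to $1$, uniformly in $y$. Indeed, for fixed small $\eta>0$, the sum in Lemma 15(a) at $s=1\pm\eta$ eventually has the sign of $c(1\pm\eta)$. For large $n$ we also have $s_1\ne s_4,s_5,s_6$. Otherwise, subtracting the equations that define the two equal scales would contradict (6).

Differentiate Lemma 16(a) with respect to $y_i$. By Lemma 15(b),
$$\sum_{j=1}^3\lambda_jb(s_jy_i)-\sum_{j=4}^6\lambda_jb(s_jy_i)=0\qquad(i=1,\dots,13).\tag{7}$$
Apply Lemma 17 to the map $y\mapsto(s_j,\lambda_j)_{j=1}^6\in\mathbb R^{12}$. It gives fixed values of the $s_j$ and $\lambda_j$ for which (7) holds with every point of $I$ in place of $y_i$. In other words,
$$\int\beta(u+\tau)\,d\nu_n(\tau)=0\qquad(u\in\log I),\tag{8}$$
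where $\nu_n$ is a signed measure with at most six atoms, all tending to $0$ as $n\to\infty$. It is non-zero because it has positive mass at $\log s_1$.

Pass to a subsequence on which the number of atoms is a constant $m$. In the Newton basis, $\nu_n$ is a linear combination of divided differences of orders $0,\dots,m-1$ at its atoms. Rescale $\nu_n$ so that the vector of coefficients has length $1$, and pass to a further subsequence on which that vector converges.

Integrate (8) against a test function supported in the interior of $\log I$, and transfer the divided differences to the test function. Those of order $j$ converge uniformly to its $j$th derivative, multiplied by $(-1)^j/j!$. Hence $\beta$ satisfies, in the sense of distributions, a non-zero linear differential equation with constant coefficients on the interior of $\log I$. So it is an exponential polynomial there.

Since $I$ was arbitrary, analytic continuation makes $\beta$ a single exponential polynomial on $\log J$. It is then bounded near any finite right end point, and Lemma 15(c) gives $t^*=\infty$. □

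### §4.3. The exponents

**Lemma 19.** *The function $b$ is a multiple of $\log t$, or of $t^{\alpha-1}-1$ for some $\alpha>0$ with $\alpha\ne1$.*

*Proof:* The exponential polynomial $c(e^u)$ tends to $0$ as $u\to-\infty$, so all its exponents have positive real part. Put
$$\psi(t)=\int_0^tb,\qquad\psi_j=\Big(t\frac d{dt}\Big)^j\psi\quad(j\ge0).$$
Then $\psi_1=c$, and each $\psi_j$ tends to $0$ at $0$. The $\psi_j$ span a space of finite dimension $e$, with basis $\psi_0,\dots,\psi_{e-1}$. Since $0$ is not an exponent, the expansion of $\psi_e$ in this basis has a non-zero coefficient of $\psi_0$.

Define
$$\Psi(x,u)=\sum_i\psi(e^ux_i),\qquad D(x)=\max_u\Psi(x,u).$$
Since $\psi$ is strictly concave, the maximum is attained at $e^u=s(x)$. Also $D>0$, because $\psi>0$ on $(0,1]$. Wherever $\Psi_{uu}\ne0$ at the maximum, $D$ is smooth and $\partial_iD=s\,b(sx_i)$. So $\nabla D$ is a positive multiple of $\nabla H$ there.

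*Step 1: $e\le2$.* Suppose that $e\ge3$, and let $k=\min(e,4)$. We construct a natural vector $x$ as follows.

- Choose $x_1,x_2,x_3$ at which $c'$ takes three distinct values. This is possible because $c$ is not affine.
- Append $k$ entries $y_1,\dots,y_k$ for which the matrix $(\psi_j'(y_l))$, $0\le j<k$, is invertible. This is possible because the functions $\psi_j'$, $j<k$, are linearly independent.
- Append an entry at which $b'<0$.
- Append further entries to make $\sum_ic(x_i)=0$. This is possible because $c$ takes all values in a neighbourhood of $0$.

At natural vectors near $x$, the maximum of $\Psi$ is at $u=0$, and
$$D=\sum_i\psi_0(x_i),\qquad v:=-\Psi_{uu}=-\sum_i\psi_2(x_i),\qquad w:=\Psi_{uuu}=\sum_i\psi_3(x_i).$$
Here $v=-\sum_ix_i^2b'(x_i)>0$, so Lemma 16(b) applies.

Let the subscripts $A,B,C$ denote $\partial_{12},\partial_{23},\partial_{31}$. Implicit differentiation of $\Psi_u=0$ gives
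$$D_A=\Psi_A,\qquad D_{AB}=\Psi_{AB}+\frac{\Psi_{Au}\Psi_{Bu}}v,$$
$$D_{ABC}=\Psi_{ABC}+\sum_{\rm cyc}\frac{\Psi_{ABu}\Psi_{Cu}}v+\sum_{\rm cyc}\frac{\Psi_{Auu}\Psi_{Bu}\Psi_{Cu}}{v^2}+\frac{w\,\Psi_{Au}\Psi_{Bu}\Psi_{Cu}}{v^3}.$$
At $u=0$, any derivative of $\Psi$ that involves $A$, $B$ or $C$ depends only on $x_1,x_2,x_3$. In particular $\Psi_{Au}=c'(x_1)-c'(x_2)\ne0$, and likewise for $B$ and $C$. So at natural vectors near $x$, the equation $V(h\circ D)=0$ reads
$$Z_0+\frac{Z_1}v+\frac{Z_2}{v^2}+\frac{Z_3\,w}{v^3}=0,\tag{9}$$
where the $Z_j$ depend only on $x_1,x_2,x_3$ and $D$, and
$$Z_3=h'(D)\,\Psi_{Au}\Psi_{Bu}\Psi_{Cu}\ne0.$$

By varying $y_1,\dots,y_k$ we can vary the sums $\sum_i\psi_j(x_i)$, $j<k$, independently. Keep the first two fixed, so that $D$ is unchanged and the vector stays natural.

If $e\ge4$, we can also keep $v$ fixed while varying $w$, which contradicts (9). If $e=3$, then $\psi_3=a_0\psi_0+a_1\psi_1+a_2\psi_2$ with $a_0\ne0$, so $w=a_0D-a_2v$. Now (9) says that a cubic in $1/v$, with leading coefficient $Z_3a_0D\ne0$, vanishes on an interval. This too is impossible.

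*Step 2: the remaining forms.* Since $e\le2$, the function $\beta$ satisfies a real second-order equation with constant coefficients, and $\beta(0)=0$. So it is a multiple of one of
$$e^{mu}\sin(\omega u),\qquad ue^{mu},\qquad e^{mu}-e^{nu}\quad(m<n),$$
where $m>-1$. Monotonicity on $\mathbb R$ excludes the first form. It forces $m=0$ in the second and $m\le0\le n$ in the third. It remains to exclude
$$b(t)=K(t^m-t^n),\qquad K>0,\quad-1<m<0<n.$$

*Step 3: excluding two non-zero exponents.* For such a $b$, put $X=\sum_ix_i^{m+1}/(m+1)$ and $Y=\sum_ix_i^{n+1}/(n+1)$. Then
$$D=K\max_s\big(s^{m+1}X-s^{n+1}Y\big).$$
Near a vector with five distinct entries, Lemma 16(b) gives $H=\mathcal H(X,Y)$ with $\mathcal H$ smooth, and
$$\mathcal H_X=K\,h'(D)\,s^{m+1}>0.\tag{10}$$

Vary $x_1,x_2,x_3$ freely, adjusting $x_4,x_5$ to keep $X$ and $Y$ fixed. The relevant Jacobian, $x_4^mx_5^n-x_4^nx_5^m$, is non-zero. The derivatives of $\mathcal H$ then stay fixed. Since
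$$V=\big[-\partial_1^2+\partial_1(\partial_2+\partial_3)-\partial_2\partial_3\big]\partial_{23},$$
the equation $VH=0$ becomes a linear relation between the powers of $x_1$ with exponents
$$0,\quad m,\quad n,\quad2m,\quad m+n,\quad2n,\quad n-1,\quad m-1.$$
The last exponent is strictly smaller than all the others, so its coefficient vanishes:
$$-m\big[\mathcal H_{XX}(x_2^m-x_3^m)+\mathcal H_{XY}(x_2^n-x_3^n)\big]=0.$$
Varying $x_2$ gives $\mathcal H_{XX}=\mathcal H_{XY}=0$. This holds on an open set of $(X,Y)$, so $\mathcal H_X$ is locally constant. But rescaling $x$ changes $s$ and leaves $D$ fixed, which contradicts (10). □

### §4.4. Completing the argument

*Proof of Theorem 14:* By Lemmas 15(b) and 19, there is an $\alpha>0$ such that, on each open simplex, the gradient of $H$ along the simplex is a positive multiple of that of $T_\alpha$. So $H$ is locally constant on the level sets of $T_\alpha$.

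Fix the length $k\ge5$ and consider the region $p_1\ge\dots\ge p_k>0$. Each of its points lies on a unique segment from $(1,0,\dots,0)$ to a point $Q$ of the region with $q_1=q_2$. Along such a segment, $T_\alpha$ increases strictly from $0$. The level set $\{T_\alpha=t\}$ in this region is therefore a continuous image of the convex set of those $Q$ with $T_\alpha(Q)\ge t$, and so it is connected.

By symmetry, $H=h\circ T_\alpha$ on the open simplex. Following the segment from a vertex to the uniform distribution shows that $h$ extends to a continuous, strictly increasing function on the closed range of $T_\alpha$. The identity then extends to the closed simplex.

Every interior value in the range of $T_\alpha$ is attained at a point with distinct positive entries. There Lemma 16(b) applies, with $D$ the homogeneous extension of $T_\alpha$. Write $\xi=\chi_\alpha'$, $\xi_i=\xi(p_i)$ and $\xi_i'=\xi'(p_i)$. The equation $VH=0$ is
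$$h'''\,(\xi_1-\xi_2)(\xi_2-\xi_3)(\xi_3-\xi_1)=h''\,\big[\xi_1'(\xi_2-\xi_3)+\xi_2'(\xi_3-\xi_1)+\xi_3'(\xi_1-\xi_2)\big].$$
Vary $p_1$, adjusting $p_4,p_5$ to keep the total probability and $T_\alpha$ fixed. We find that, on an interval, $h'''\xi^2+h''\xi'$ lies in the span of $1$ and $\xi$, where $h''$ and $h'''$ are now constants.

For $\alpha>0$, the function $\xi^2$ is not in the span of $1,\xi,\xi'$. So $h'''=0$. For $\alpha\ne2$, the function $\xi'$ is not in the span of $1,\xi$. So $h''=0$ in that case.

By expansibility, the polynomials obtained for different $k$ agree on an interval, so they coincide. The identity also holds for shorter vectors, again by expansibility. □

## §5 The two losses

As in LW, the loss is now the same for every language. The weightings for different languages need bear no relation to one another.

**Theorem 20** (*Classification*). *Let $\ell$ be a local loss, and let a weighting $g^{\mathscr L}$ be given for each language $\mathscr L$. The resulting scores are all calibrating and conditionalising if and only if one of the following holds.*

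*(a) $\ell$ is logarithmic and every $g^{\mathscr L}$ is standard.*

*(b) $\ell$ is quadratic and every $g^{\mathscr L}$ is binary and even.*

*For non-empty closed convex $\mathbb E$, the minimax probability function is the standard entropy maximiser in case (a). In case (b) it is the member of $\mathbb E$ nearest to the uniform distribution in Euclidean distance.*

*Proof:* Case (a) is sufficient by Theorem 11. In case (b), let $\ell(x)=k(1-x)^2$, let $d$ be the common value of the $d_{ij}$, and put $v=P-Q$. Then
$$S(P,Q)-S(P,P)=-k\sum_{\{F,\bar F\}}g(\{F,\bar F\})\,v(F)v(\bar F)=-kd\sum_{i<j}v_iv_j=\frac{kd}2\sum_iv_i^2.$$
Similarly $H=\frac{kd}2T_2$. So the score is calibrating, and it is conditionalising by Lemma 8. The statements about minimax functions follow from Proposition 6.

For necessity, suppose first that some $g^{\mathscr L}$ is not binary. Then $\ell$ is logarithmic by Theorem 5, and Theorem 11 gives (a).

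So suppose that every $g^{\mathscr L}$ is binary. By Lemma 10 each is even, and we rescale it so that $d_{ij}=1$. We must show that $\ell$ is quadratic.

*Step 1: extracting a symmetric entropy.* For a set $A$ of states of even size, let $o(A)$ be the total weight of the partitions $\{F,\bar F\}$ with $|F\cap A|$ odd. Each such partition separates some pair in $A$, so $0\le o(A)\le\binom{|A|}2$.

On the face on a set $G$ of $k$ states, the entropy is $\sum w_G(F)\,\phi(P(F))$. Here the sum is over the splits $\{F,G\setminus F\}$ of $G$ into two non-empty parts, and $w_G(F)\ge0$ is the total weight of the partitions that induce the split. Orthogonality of the characters $F\mapsto(-1)^{|A\cap F|}$ gives
$$w_G(F)=-2^{2-k}\sum_{A\subseteq G,\ |A|\text{ even}}(-1)^{|A\cap F|}\,o(A).\tag{11}$$

By Ramsey's theorem, for each $m$, a sufficiently large language has a set $G_m$ of $m$ states with the following property. For each even $j\le m$, the values of $o$ on the $j$-element subsets of $G_m$ differ by at most $1/m$. By a diagonal argument, we may assume that along a subsequence these values converge to a number $o_j$ for each $j$.

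Enumerate each $G_m$, and restrict the entropy to the face on its first $k$ states. By (11), these restrictions converge uniformly to a function
$$H_\infty(P)=\sum w_k(|F|)\,\phi(P(F)),$$
with non-negative weights that depend only on $k$ and $|F|$. Taking all $k$ together, $H_\infty$ is symmetric, expansible and additive.

It is also regular. For $k\ge2$, each pair is still separated with total weight $1$, so $w_k(j)>0$ for some $0<j<k$. The probabilities of the $j$-element sets determine $P$, and so strict concavity of $\phi$ gives strict concavity of $H_\infty$. Continuity and differentiability come from those of $\phi$.

By Lemma 8, $H_\infty$ is conditionalising. Theorem 14 now gives $H_\infty=h\circ T_\alpha$.

*Step 2: identifying the loss.* By Lemma 10, on three states $H_\infty(P)=\frac12\sum_{i=1}^3\phi(p_i)$.

Suppose that $\alpha\ne2$. Then $h$ is affine, so by Lemma 4, $\phi$ differs by an affine function from a positive multiple of $\chi_\alpha$. Thus $\phi''$ is a non-zero multiple of $x^{\alpha-2}$. This contradicts $\phi(x)=\phi(1-x)$.

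So $\alpha=2$, and $h$ has degree at most two. Put $z_i=p_i-\frac13$. Since $z_1+z_2+z_3=0$,
$$T_2=\tfrac23-\sum_iz_i^2,\qquad\Big(\sum_iz_i^2\Big)^2=2\sum_iz_i^4.$$
Lemma 4 shows that $\phi(x)$ is $A(x-\frac13)^4$ plus a polynomial of degree at most two. Symmetry gives $\phi'''(\frac12)=0$, so $A=0$. As $\phi$ is strictly concave and vanishes at $0$ and $1$, it is a positive multiple of $x(1-x)$. By (3), $\ell$ is quadratic. □

**Corollary 21** (*Four norms from one loss*). *A local loss admits, in every language, a weighting whose score is strictly proper and conditionalising if and only if it is quadratic.*

*Proof:* A standard weighting does not give a strictly proper score. Starting from the uniform distribution, one can lower the belief in a two-state proposition to zero, remain in $\langle\mathbb B\rangle$, and leave the score unchanged. So case (b) of Theorem 20 must hold.

Conversely, the proposition weighting is binary, even and inclusive. With quadratic loss its score is strictly proper by Theorem 5(b), and conditionalising by Theorem 20. □

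## §6 Discussion

### §6.1. Summary

An agent who minimises worst-case expected local loss, with one continuous loss for all languages, has just two ways to respect both Calibration and Conditionalisation. Each way gives a precise form of Equivocation, although no symmetry of the weights was assumed.

If she accepts Probability on independent grounds, she can score the states logarithmically and maximise standard entropy. Theorem 11 shows that she must do so if she gives any weight to a question with three or more answers. This is a uniqueness argument for the maximum entropy principle that uses one language and no independence axiom.

If she wants the loss to justify Probability as well, as LW do, Corollary 21 says that the loss must be quadratic. All four norms then follow from one source, but Equivocation takes the form of the minimum distance process of Paris (1994).

This choice has a cost, since that process is not open-minded. On four states, with the evidence $p_2+2p_3+3p_4=0.1$, it selects $(0.9,0.1,0,0)$. It thereby rules out two states that the evidence permits.

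### §6.2. Convex evidence

Definition 7 concerns linear evidence, as does Seidenfeld's result. LW state their updating theorem for all closed convex sets. The restriction cannot be lifted.

*Example 22.* On four states, let $\mathbb E=\{P:p_1\ge2/5\}$ and $G=\{1,2\}$. Both $T_1$ and $T_2$ are maximised on $\mathbb E$ at $(\frac25,\frac15,\frac15,\frac15)$. The conditional on $G$ is $(\frac23,\frac13,0,0)$, which lies in $\mathbb E$. But both entropies are maximised on $\mathbb E\cap\mathbb P_G$ at $(\frac12,\frac12,0,0)$.

By Theorem 20, then, no local loss gives calibrating scores that respect Conditionalisation on all closed convex evidence in every language.

Examples 12 and 22 correspond to two gaps in the proof of LW's Proposition 55. The grouping rule for entropy does not apply to cells that meet both $G$ and $\bar G$. And convexity alone does not put $P^\dagger_{\mathbb E}(\cdot|\bar G)$ in $\mathbb E$.

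### §6.3. Questions for further research

Our proof that quadratic loss is forced in the binary case uses arbitrarily large languages. We do not know whether a single language suffices, as it does in Theorem 11. It would also be of interest to remove the symmetry assumption from Theorem 14, where one would expect Rényi divergences from a non-uniform prior to appear. Finally, we have not treated discontinuous losses, for which the entropy may have corners and Proposition 6 needs to be reconsidered.
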